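# The regularized tau estimator at low noise: More precise data can give a worse solution to an ill-posed problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized $\tau$ estimator is meant to solve ill-posed problems with outliers while losing little when the errors are Gaussian. We ask whether it improves as the measurements become more precise. We answer this for the $\ell_2$ penalty and periodic deconvolution of order $\beta\ge1$, with $m$ measurements, Gaussian noise of level $\sigma$, and no outliers. Every nonzero source in $H^{1/2}$ has a sharp critical value of the ratio $\lambda/\sigma^2$, where $\lambda$ is the regularization parameter. Below this value the estimator has its classical efficiency. Above it, the estimator rejects correct measurements and is inconsistent. Consequently, over a polynomial range of noise levels, the squared error at the best possible $\lambda$ is asymptotic to an explicit constant times $\sigma^{-1/\beta}/m$, and so grows as the noise decreases. When $\sigma=O(m^{-\beta})$, no choice of $\lambda$ is consistent. A floor on the scale estimate restores the Tikhonov rate and keeps the estimate bounded under contamination.

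## I. Introduction

In a linear inverse problem we observe
$$y=Ax_0+\sigma z \tag{1}$$
and estimate the source $x_0$. Regularization is needed because $A$ has small singular values, and a robust loss is needed because some measurements may be wrong. Martinez-Camara, Muma, Béjar, Zoubir and Vetterli [1] combined the two by adding a penalty to the $\tau$ scale of Yohai and Zamar [2].

A basic requirement on a regularization method is that it should benefit from a reduction of the noise. For the $\tau$ estimator there is a reason to doubt this. Its loss is bounded in units of the noise level. Ignoring a block of correct measurements therefore costs only a multiple of $\sigma^2$, however badly they are fitted, and it may save a multiple of $\lambda$ in the penalty. This suggests that $\lambda$ cannot exceed a multiple of $\sigma^2$. At low noise, an ill-posed problem needs a much larger $\lambda$.

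The existing theory does not meet this conflict. The asymptotics of penalized $\tau$ and MM estimators in [1], [3], [4] keep the number of unknowns and the error distribution fixed. Rates for M-type splines and functional regression [5]–[7] concern a fixed error distribution, and usually a convex loss or a suitable local solution. Hohage and Werner [8] treat ill-posed problems with vanishing noise, using the convex $L^1$ loss.

Two earlier observations are related to ours. Stefanski [9] showed that high-breakdown estimators can be very inefficient for designs with high-leverage points. Chan and Esedoğlu [10] showed that an $L^1$ loss with a total variation penalty can remove entire features from clean images. In our problem all measurements have the same leverage, and the failure occurs for every value of $\lambda$.

In this paper, we study the global minimizers of the regularized $\tau$ objective in a mildly ill-posed problem. We locate the value of $\lambda/\sigma^2$ at which consistency is lost, and prove efficiency below it. We then find the exact low-noise error when $\lambda$ is chosen with knowledge of $x_0$, as it is in the experiments of [1]. To our knowledge, neither upper nor lower rates were available for this estimator in an infinite-dimensional ill-posed problem.

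Section II describes the model and the estimator. Section III states the results and the ideas behind them, and Section IV concludes. The proofs are in Appendices A–E.

## II. Model and estimator

### A. The ill-posed problem

We work in the real space $L^2(\mathbb R/\mathbb Z)$, with norm $\|\cdot\|$ and Sobolev spaces $H^\mu$. Let $K$ be a convolution operator whose Fourier multipliers satisfy
$$K_j\ne0,\qquad |j|^\beta|K_j|\to1\quad(|j|\to\infty),\qquad\beta\ge1 .$$
In (1) we take $(Ax)_i=(Kx)(i/m)$ for $0\le i<m$. The $z_i$ are independent copies of a standard Gaussian variable $Z$. The level $\sigma\in(0,1]$ may depend on $m$, and $m\to\infty$. The source $x_0\in H^{1/2}$ is fixed and nonzero.

We give $\mathbb R^m$ the norm $\|r\|_m^2=m^{-1}\sum r_i^2$. Then $AA^*$ is circulant, with eigenvalues
$$\gamma_j=\sum_{l\equiv j\ (\mathrm{mod}\ m)}|K_l|^2=|K_j|^2+O(m^{-2\beta}),\qquad -m/2<j\le m/2 .$$
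In particular $A$ is onto, and its pseudoinverse satisfies $\|A^+\|=O(m^\beta)$.

The Tikhonov estimate with parameter $\lambda$ minimizes $\|y-Ax\|_m^2+\lambda\|x\|^2$. We call $\lambda=\lambda_m$ *admissible* if $\lambda\to0$ and $\lambda m^{2\beta}\to\infty$. For admissible $\lambda$, a Riemann sum gives the variance
$$V(\lambda)=\frac{\sigma^2}{m}\sum_j\frac{\gamma_j}{(\gamma_j+\lambda)^2}\sim C_\beta\frac{\sigma^2}{m}\lambda^{-1-\frac1{2\beta}},\qquad C_\beta=\frac{\pi}{2\beta^2\sin\frac{\pi}{2\beta}}. \tag{2}$$
The squared bias is at most a constant times
$$B(\lambda)=\sum_{j\in\mathbb Z}\frac{\lambda}{|K_j|^2+\lambda}\,|x_{0,j}|^2$$
(see Appendix C), where $x_{0,j}$ are the Fourier coefficients of $x_0$. Since $x_0\in H^{1/2}$, dominated convergence gives
$$B(D^{-2\beta})=o(1/D)\qquad(D\to\infty). \tag{3}$$
If $x_0\in H^\mu$ with $\mu\le\beta$, then $B(\lambda)=O(\lambda^{\mu/\beta})$. Balancing bias and variance gives the usual parameter and squared error [11],
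$$\lambda_{\rm T}=(\sigma^2/m)^{\frac{2\beta}{2\mu+2\beta+1}},\qquad \mathcal E_{\rm T}=(\sigma^2/m)^{\frac{2\mu}{2\mu+2\beta+1}} .$$
The parameter $\lambda_{\rm T}$ is admissible when $\sigma\gg m^{-\mu-\beta}$.

### B. The regularized $\tau$ estimator

Let $\rho_1,\rho_2$ be even, nondecreasing in $|t|$, zero at $0$, and equal to $1$ outside a bounded interval. We assume that their second derivatives are Lipschitz, write $\psi_k=\rho_k'$, and impose the standard condition $2\rho_2(t)\ge t\psi_2(t)$ of [2]. The bisquare and the usual piecewise polynomial "optimal" functions qualify.

Put $b=\mathbb E\rho_1(Z)$ and
$$\hat s(r)=\inf\Big\{s>0:\frac1m\sum_i\rho_1(r_i/s)\le b\Big\},\qquad \tau^2(r)=\frac{\hat s(r)^2}{m}\sum_i\rho_2\big(r_i/\hat s(r)\big),$$
with $\tau(r)=0$ if $\hat s(r)=0$. The estimator of [1] is
$$\hat x_\lambda\in\arg\min_x\ \tau^2(y-Ax)+\lambda\|x\|^2. \tag{4}$$
Minimizers exist by lower semicontinuity. They lie in the row space of $A$, so (4) is a problem with an $m\times m$ model matrix. Our statements hold for every choice of global minimizer.

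The function $s\mapsto s^2\rho_2(t/s)$ is nondecreasing. Hence, for every $s>0$,
$$\tau^2(r)\ge\frac{s^2}{m}\sum_i\rho_2(r_i/s)\quad\text{if}\quad\frac1m\sum_i\rho_1(r_i/s)>b, \tag{5}$$
and the reverse bound on $\tau^2(r)$ holds otherwise.

As in [2], define
$$\kappa=\mathbb E\rho_2(Z),\qquad w=\frac{\mathbb E[2\rho_2(Z)-Z\psi_2(Z)]}{\mathbb E[Z\psi_1(Z)]}\ge0,\qquad\rho_\tau=w\rho_1+\rho_2,\qquad\psi_\tau=\rho_\tau'.$$
Then $\mathbb E\psi_\tau'(Z)=\mathbb E[Z\psi_\tau(Z)]=2\kappa$. The classical Gaussian efficiency is $\mathrm{eff}=4\kappa^2/\mathbb E\psi_\tau(Z)^2$. The usual tuning has $b=0.5$ and $\mathrm{eff}=0.95$.

## III. Analysis

### A. The critical regularization

We first compute the cost of ignoring a fraction $\eta$ of the measurements. Let
$$R_k(\eta,s)=\eta+(1-\eta)\,\mathbb E\rho_k(Z/s).$$
For $\eta<b$, let $s_\eta$ solve $R_1(\eta,s)=b$, and put $\varphi(\eta)=s_\eta^2R_2(\eta,s_\eta)$. For $\eta\ge b$, put $\varphi(\eta)=\infty$. Thus $\varphi(\eta)$ is the squared $\tau$ scale of a Gaussian sample with a fraction $\eta$ moved to infinity, and $\varphi(0)=\kappa$.

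Write $\eta(u)$ for the measure of the set $\{Ku\ne0\}$. Define
$$\Phi_\ell(x)=\varphi\big(\eta(x-x_0)\big)+\ell\|x\|^2,\qquad
\frac1{\ell_*}=\sup_{0<\eta(u)<b}\frac{\langle x_0,u\rangle^2}{\|u\|^2\,\big(\varphi(\eta(u))-\kappa\big)}. \tag{6}$$

**Theorem 1.** *We have $0<\ell_*<\infty$. Let $\lambda$ be admissible, with $\lambda/\sigma^2\to\ell\in(0,\infty)$. Then the distance from $\hat x_\lambda$ to the set of minimizers of $\Phi_\ell$ tends to zero in probability.*

*If $\ell<\ell_*$, the only minimizer is $x_0$. If $\ell>\ell_*$, there is $c>0$ such that every minimizer has norm at most $\|x_0\|-c$.*

The proof, in Appendix B, is a $\Gamma$-convergence argument. At low noise, a fixed nonzero misfit counts as a gross error, so the loss sees only the measure of the set where it occurs. The limit combines this measure with a quadratic energy, as in the free boundary problem of Alt and Caffarelli [12].

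### B. Efficiency below the critical value

Let $\tilde x_\lambda$ be the Tikhonov estimate with parameter $\lambda/\kappa$, computed from the pseudo-data $Ax_0+\sigma\psi_\tau(z)/(2\kappa)$. It has the same bias as the ordinary Tikhonov estimate with that parameter, and its variance is $V(\lambda/\kappa)/\mathrm{eff}$.

**Theorem 2.** *If $\lambda$ is admissible and $\limsup\lambda/\sigma^2<\ell_*$, then*
$$\|\hat x_\lambda-\tilde x_\lambda\|^2=o_P\big(V(\lambda)+B(\lambda)\big),\qquad\|\hat x_\lambda-x_0\|^2=O_P\big(V(\lambda)+B(\lambda)\big).$$

Comparison with pseudo-data is a classical idea [5], [7]. The effective dimension here is $d\asymp\lambda^{-1/(2\beta)}$, and the familiar condition that dimension times leverage be small would read $d^2/m\to0$. Theorem 2 needs only $d/m\to0$.

For the proof we divide the circle into $d$ cells. The loss is nearly quadratic on all but $o(d)$ of them, and discarding any $o(d)$ cells gives a negligible gain. The details are in Appendix C.

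### C. The best possible regularization

We now let $\lambda$ depend on the data and on $x_0$. Define
$$\mathcal E=\inf\|\hat x_\lambda-x_0\|^2,$$
where the infimum is over all $\lambda>0$ and all minimizers of (4). No parameter selection rule can do better.

**Theorem 3.** *Let $0\ne x_0\in H^\mu$ with $1/2\le\mu\le\beta$, and put $\sigma_c=m^{-\beta/(2\mu+1)}$.*

1. *If $\sigma\gg\sigma_c$, then $\mathcal E=O_P(\mathcal E_{\rm T})$.*
2. *If $m^{-\beta}\ll\sigma\ll\sigma_c$, then*
$$\mathcal E=(1+o_P(1))\,\frac{C_\beta}{\mathrm{eff}}\Big(\frac{\kappa}{\ell_*}\Big)^{1+\frac1{2\beta}}\,\frac{\sigma^{-1/\beta}}{m}. \tag{7}$$
3. *If $\sigma=O(m^{-\beta})$, then $1/\mathcal E=O_P(1)$. In particular, no choice of $\lambda$ is consistent.*

The proof is in Appendix D. In the second regime, the best choice is to take $\lambda$ just below $\ell_*\sigma^2$. This is too little regularization, and (7) is the resulting variance.

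In that regime, halving the noise level multiplies the best squared error by $2^{1/\beta}$. Adding independent Gaussian noise to the measurements therefore improves the estimate. Moreover $\mathcal E/\mathcal E_{\rm T}$ grows like a positive power of $\sigma_c/\sigma$. The efficiency relative to Tikhonov regularization thus tends to zero for every fixed tuning of $\rho_1$ and $\rho_2$.

*Example.* Take $\beta=\mu=1$, which has the ill-posedness of numerical differentiation, and $\sigma=m^{-a}$. The squared errors are as follows.

| Noise level | Tikhonov | Regularized $\tau$, best $\lambda$ |
|---|---|---|
| $0\le a<1/3$ | $O_P(m^{-2(1+2a)/5})$ | $O_P(m^{-2(1+2a)/5})$ |
| $1/3<a<1$ | $O_P(m^{-2(1+2a)/5})$ | exact order $m^{a-1}$ |
| $1\le a<2$ | $O_P(m^{-2(1+2a)/5})$ | does not tend to zero |

### D. A floor on the scale

The failure occurs because the scale estimate becomes small compared with $\sqrt\lambda$. Define $\tau_0^2$ like $\tau^2$, with $\hat s(r)$ replaced by $\max\{\hat s(r),s_0\}$. Let $\check x_\lambda$ minimize $\tau_0^2(y-Ax)+\lambda\|x\|^2$.

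Since $\lambda\|\check x_\lambda\|^2\le\tau_0^2(y)$, this estimate stays bounded when fewer than $bm$ measurements are changed arbitrarily.

**Theorem 4.** *There is $\ell_0>0$, depending only on $K,\rho_1,\rho_2$ and an upper bound for $\|x_0\|_{H^{1/2}}$, with the following property. Fix $\ell\in(0,\ell_0]$, let $\lambda\ge\sigma^2$ be admissible, and take $s_0=\sqrt{\lambda/\ell}$. Suppose that a fraction $\epsilon\le\ell_0$ of the entries of $y$ is replaced arbitrarily, possibly depending on $z$. Then*
$$\|\check x_\lambda-x_0\|^2=O_P\big(V(\lambda)+B(\lambda)+\epsilon\big).$$

The proof is in Appendix E. Since $\lambda_{\rm T}\ge\sigma^2$ exactly when $\sigma\le\sigma_c$, the floor restores the rate $\mathcal E_{\rm T}$ on clean data throughout $m^{-\mu-\beta}\ll\sigma\le\sigma_c$.

## IV. Conclusions

For mildly ill-posed deconvolution, the regularized $\tau$ estimator has its nominal efficiency when $\lambda/\sigma^2$ stays below $\ell_*$, and it is inconsistent above that value. At low noise this restriction dominates the error, which then grows as the data become more precise. A scale floor proportional to $\sqrt\lambda$ removes the restriction.

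The effect relies on changes of the source that leave most measurements unchanged. The tall random matrices in the simulations of [1] admit no such changes. Our results concern global minimizers and the $\ell_2$ penalty. They do not cover other local minima, the $\ell_1$ penalty, or severely ill-posed operators.

## Appendix A: Estimates on cells

The letters $c,C$ denote positive constants independent of $m,\sigma,\lambda$ and $u$. We take $s_0=\sigma$ except in Appendix E. For $u=x-x_0$ and an integer $D\ge1$, put
$$v=Ku/s_0,\qquad v_i=v(i/m),\qquad T=\frac1m\sum_i\min(v_i^2,1),\qquad U_D=\frac{D^{-2\beta}\|u\|^2}{s_0^2}.$$
Let $q=\lceil\beta\rceil$ and $D\le m/(4q)$. Divide the circle into $D$ equal half-open arcs, called cells. We write $i\in I$ when $i/m$ lies in the cell $I$, and put
$$T_I=\frac Dm\sum_{i\in I}\min(v_i^2,1).$$
Let $[v]_I$ denote the supremum of $|v|$ on $I$ plus the total variation of $v$ on $I$.

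The first lemma uses piecewise polynomial approximation as in [13]. A related local bound is used in [8].

**Lemma 1.** *There are polynomials $p_I$ of degree less than $q$ such that $\theta_I^2=T_I+[v-p_I]_I^2$ satisfies:*

*(a) $D^{-1}\sum_I\theta_I^2\le T+CU_D$.*

*(b) If $T_I<1/4$, then $[v]_I\le C\theta_I$.*

*Moreover:*

*(c) $D^{-1}\sum_I[v]_I^2\le C(\|v\|_m^2+U_D)$.*

*Proof.* Split $v=v^-+v^+$ into the frequencies $|j|\le D$ and $|j|>D$. Since $1\le\beta\le q$,
$$D^{-q}\|(v^-)^{(q)}\|+\|v^+\|+D^{-1}\|(v^+)'\|\le C\sqrt{U_D}. \tag{8}$$
Let $p_I$ be the Taylor polynomial of degree $q-1$ of $v^-$ at the left end of $I$, plus the value of $v^+$ there. Then
$$[v-p_I]_I\le CD^{1/2-q}\|(v^-)^{(q)}\|_{L^2(I)}+CD^{-1/2}\|(v^+)'\|_{L^2(I)} .$$
Squaring and summing gives (a).

If $T_I<1/4$, at most $m/(4D)$ grid points of $I$ have $|v_i|>2\sqrt{T_I}$. So $|p_I|\le3\theta_I$ on at least $m/(2D)$ grid points. Among them are $q$ points with mutual distances at least $1/(4qD)$. Lagrange interpolation gives $[p_I]_I\le C\theta_I$, proving (b).

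For (c), apply (a) and (b) to $tu$ with $t$ small, and divide by $t^2$. ∎

For admissible $\lambda$ we write $d=\lceil\lambda^{-1/(2\beta)}\rceil$ and $\ell=\lambda/s_0^2$. Then $d\to\infty$, $d/m\to0$, and $U_d\le\ell\|u\|^2$.

**Lemma 2.** *There is a bounded function $\omega$, with $\omega(T)\to0$ as $T\to0$, such that*
$$\ell^2\langle x_0,u\rangle^2\le C\ell\big(B(\lambda)+T\omega(T)\big)\big(T+\ell\|u\|^2\big)\quad\text{if }T\le1/5, \tag{9}$$
$$\ell^2\langle x_0,u\rangle^2\le C\ell B(\lambda)\big(\|v\|_m^2+\ell\|u\|^2\big)\quad\text{for all }u. \tag{10}$$

*Proof.* The Cauchy–Schwarz inequality in Fourier coefficients gives
$$\langle x_0,u\rangle^2\le B(D^{-2\beta})\big(D^{2\beta}\|Ku\|^2+\|u\|^2\big). \tag{11}$$
Also $\|v\|^2\le D^{-1}\sum_I[v]_I^2$, and $s_0^2D^{2\beta}\le C/\ell$ for $D\le d$. Taking $D=d$ and using Lemma 1(c) gives (10).

For (9), take $D=\min\{d,\lfloor1/(5T)\rfloor\}$. Every cell has $T_I\le DT\le1/5$, so $\|v\|^2\le C(T+U_D)$ by Lemma 1(a),(b). If $D=d$, then $B(D^{-2\beta})\le B(\lambda)$. Otherwise $B(D^{-2\beta})\le B((10T)^{2\beta})=:T\omega(T)$. The properties of $\omega$ follow from (3). ∎

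Next we control the noise. Let $f$ be $\rho_\tau$ or $\rho_k(\cdot/s)$ with $s$ fixed, and let $0<\nu\le1$. Put
$$L(a)=\mathbb E[f(\nu Z-a)-f(\nu Z)],\qquad g_i(a)=f(\nu z_i-a)-f(\nu z_i)-L(a).$$
We take $\nu=1$ except in Appendix E.

The function $L$ is even and increasing in $|a|$, because $f$ is a positive mixture of indicators $1\{|t|>c\}$. For $\nu=1$, its fourth derivative is bounded and $L''(0)=\mathbb E[Zf'(Z)]>0$. Hence
$$c\min(a^2,1)\le L(a)\le C\min(a^2,1),\qquad|L(a)-\tfrac12L''(0)a^2|\le Ca^4, \tag{12}$$
with constants that are uniform over $s\in[1/2,2]$.

Define
$$G_I=\int_{\mathbb R}\max_k\Big|\sum_{i\in I,\ i\le k}\big(1\{z_i\le t\}-P(Z\le t)\big)\Big|\,dt .$$
The fourth central moment of a binomial$(n,p)$ variable is at most $4n^2p(1-p)$. The inequalities of Doob and Minkowski therefore give $\mathbb EG_I^4\le C(m/D)^2$.

**Lemma 3.** *For every $u$ and every cell,*
$$\Big|\sum_{i\in I}g_i(v_i)\Big|\le C\nu G_I\theta_I .$$
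*If $\nu=1$, then also*
$$\Big|\sum_{i\in I}f'(z_i)v_i\Big|\le CG_I[v]_I,\qquad\Big|\sum_{i\in I}\big(g_i(v_i)+f'(z_i)v_i\big)\Big|\le CG_I[v]_I^{3/2}.$$

*Proof.* For a Lipschitz function $h$,
$$h(z_i)-\mathbb Eh(Z)=-\int h'(t)\big(1\{z_i\le t\}-P(Z\le t)\big)\,dt .$$
Summation by parts in $i$ gives
$$\Big|\sum_{i\in I}\big(h_i(z_i)-\mathbb Eh_i(Z)\big)\Big|\le G_I\sup_t\Big(\max_i|h_i'(t)|+\sum_i|h_{i+1}'(t)-h_i'(t)|\Big), \tag{13}$$
where the indices run through $I$.

Take $h_i(t)=f(\nu t-v_i)-f(\nu t)$. Since $f'$ is Lipschitz, the supremum in (13) is at most $C\nu[v]_I$. If $T_I<1/4$, the first claim follows from Lemma 1(b).

Otherwise $\theta_I\ge1/2$. Split $I$ into at most $q$ arcs on which $p_I$ is monotone. On each arc, either the upward or the downward variation of $\nu t-v$ is at most $\theta_I$. Clip $\nu t-v$ to a fixed interval containing the support of $f'$. This leaves $f'(\nu t-v)$ unchanged, and the clipped function has total variation at most $2\theta_I+C$ on the arc. The supremum in (13) is thus at most $C\nu(1+\theta_I)\le C\nu\theta_I$.

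For the second claim, take $h_i(t)=f'(t)v_i$ and use $\mathbb Ef'(Z)=0$. For the third, take $h_i(t)=f(t-v_i)-f(t)+f'(t)v_i$. Then $h_i'(t)=\Psi_t(v_i)$, where $\Psi_t(0)=0$ and
$$|\Psi_t'(a)|=|f''(t)-f''(t-a)|\le C|a|^{1/2}.$$
Now apply (13). ∎

Summing over the cells gives, simultaneously for all $u$,
$$\Big|\frac1m\sum_ig_i(v_i)\Big|\le C\nu\,\Gamma\sqrt{T+U_D},\qquad\Gamma=\frac1m\Big(D\sum_IG_I^2\Big)^{1/2}=O_P\big(\sqrt{D/m}\big). \tag{14}$$

Write $M_k(v,s)=m^{-1}\sum_i\rho_k((z_i-v_i)/s)$. By (5) and the law of large numbers, $\tau^2(z)\to\kappa$.

**Lemma 4.** *Let $D\to\infty$ and $D/m\to0$.*

*(a) Uniformly over $u$ with $U_D$ bounded, $\tau^2(z-v)\ge\kappa+cT-o_P(1)$.*

*(b) For any random sequence $u$ with $N:=T+U_D+D/m=o_P(1)$,*
$$\tau^2(z-v)-\tau^2(z)=\frac1m\sum_i\big(\rho_\tau(z_i-v_i)-\rho_\tau(z_i)\big)+o_P(N).$$
*In particular,*
$$\tau^2(z-v)-\tau^2(z)\ge cT-O_P\big(\sqrt{ND/m}\big)-o_P(N). \tag{15}$$

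*Proof.* (a) Fix $s\in[1/2,1)$. By (12) and (14), $M_k(v,s)\ge\mathbb E\rho_k(Z/s)+cT-o_P(1)$ uniformly. Since $\mathbb E\rho_1(Z/s)>b$, we can apply (5) and then let $s\uparrow1$.

(b) Put $\Delta_k(s)=M_k(v,s)-M_k(0,s)$. By (12) and (14), $\Delta_k(1)=O_P(N)$. The functions $\rho_k(t)$ and $t\psi_k(t)$ are bounded and Lipschitz, so $|\Delta_k|+|\Delta_k'|\le C\sqrt T$ on $[1/2,2]$.

It follows that $s_1=\hat s(z)$ and $s_2=\hat s(z-v)$ tend to $1$, and that $M_1(0,s_1)=M_1(v,s_2)=b$ with probability tending to one. The derivatives $\partial_sM_k(0,s)$ converge to their means uniformly on $[1/2,2]$. The mean value theorem gives $s_1-1=O_P(m^{-1/2})$ and
$$s_2-s_1=\frac{\Delta_1(s_2)}{\mathbb E[Z\psi_1(Z)]+o_P(1)},\qquad|\Delta_k(s_2)-\Delta_k(1)|\le C\sqrt T\,\big(|s_2-s_1|+O_P(m^{-1/2})\big).$$
Since $\sqrt{T/m}\le N/\sqrt D$, we obtain $s_2-s_1=O_P(N)$ and $\Delta_k(s_2)=\Delta_k(1)+o_P(N)$. Therefore
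$$\tau^2(z-v)-\tau^2(z)=s_2^2\Delta_2(s_2)+\big[s^2M_2(0,s)\big]_{s_1}^{s_2}=\Delta_2(1)+w\Delta_1(1)+o_P(N).$$
Finally, (12) and (14) give (15). ∎

## Appendix B: Proof of Theorem 1

*The critical value is positive.* We have $s_\eta\ge1$, so $\varphi(\eta)\ge\kappa+(1-\kappa)\eta$. It suffices to show that $\langle x_0,u\rangle^2\le C\eta\|u\|^2$ with $\eta=\eta(u)$. This is trivial for $\eta>1/4$.

For $\eta\le1/4$ we use the uncertainty argument of [14]. Each Fourier coefficient of $Ku$ has squared modulus at most $\eta\|Ku\|^2$. With $D=\lfloor1/(4\eta)\rfloor$, the frequencies $|j|<D$ therefore carry at most half of $\|Ku\|^2$. Hence $\|Ku\|^2\le CD^{-2\beta}\|u\|^2$, and the claim follows from (11) and (3).

*The critical value is finite.* Suppose that $\langle x_0,K^{-1}g\rangle=0$ for all smooth $g$ supported in arcs shorter than $b$. By a partition of unity this holds for all smooth $g$, which forces $x_0=0$. So $\ell_*<\infty$. After scaling, we also obtain $u_1$ such that
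$$Ku_1\text{ is supported in an arc of length }\eta_1<b,\qquad\|x_0+u_1\|<\|x_0\|. \tag{16}$$

*The minimizers of $\Phi_\ell$.* We have $\min_t\|x_0+tu\|^2=\|x_0\|^2-\langle x_0,u\rangle^2/\|u\|^2$. If $\ell<\ell_*$, then (6) gives, for $u\ne0$,
$$\Phi_\ell(x_0+u)-\Phi_\ell(x_0)\ge(1-\ell/\ell_*)\big(\varphi(\eta(u))-\kappa\big)>0 .$$
If $\ell>\ell_*$, then $\inf\Phi_\ell<\kappa+\ell\|x_0\|^2$. Since $\varphi\ge\kappa$, the stated bound on the norm follows.

*Convergence.* Use (14) with $D=d$. Every subsequence has a further subsequence along which, almost surely, $\Gamma\to0$ and $M_k(0,s)\to\mathbb E\rho_k(Z/s)$ for all $s$. Fix such a realization. For each $s$,
$$M_k(v,s)-\frac1m\sum_i\mathbb E\rho_k\big((Z-v_i)/s\big)\to0 \tag{17}$$
uniformly on bounded sets of $u$.

Suppose that $u_m\to u$ weakly. Then $Ku_m\to Ku$ uniformly. Since $\sigma\to0$, we have $|v_m|\to\infty$ uniformly on each open set $\{|Ku|>a\}$, $a>0$. The lower limit of the fraction of grid points in this set is at least its measure. At all other points, the expectation in (17) is at least $\mathbb E\rho_k(Z/s)$. Letting $a\downarrow0$ gives $\liminf M_k(v_m,s)\ge R_k(\eta(u),s)$. Apply (5) with $s\uparrow s_{\eta(u)}$, or with $s\to\infty$ if $\eta(u)\ge b$. This gives
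$$\liminf\tau^2(z-v_m)\ge\varphi(\eta(u)). \tag{18}$$

Now fix $u$ with $\eta(u)<b$. Choose $d\ll D\ll m$ and split $v=v^-+v^+$ as in (8). Since $U_D\to0$, both $\|v^+\|$ and
$$\|v^+\|_m\le\|v^+\|+m^{-1}\|(v^+)'\|$$
tend to zero. For $a>0$, the set $\{|v^-|>a\}$ thus has measure at most $\eta(u)+o(1)$. It consists of at most $4D=o(m)$ arcs, because $v^-$ is a trigonometric polynomial of degree at most $D$. So the fraction of indices with $|v_i|>2a$ is at most $\eta(u)+o(1)$. Letting $a\downarrow0$ in (17) gives $\limsup M_k(v,s)\le R_k(\eta(u),s)$. The reverse bound in (5), with $s\downarrow s_{\eta(u)}$, gives
$$\limsup\tau^2(z-v)\le\varphi(\eta(u)). \tag{19}$$

Divided by $\sigma^2$, the objective (4) is $\tau^2(z-v)+(\lambda/\sigma^2)\|x\|^2$. Comparison with $x_0$ shows that $\hat x_\lambda$ is bounded. By (18) and (19), each weak limit point $x$ minimizes $\Phi_\ell$. Comparison with $x$ itself gives $\limsup\|\hat x_\lambda\|\le\|x\|$ along the corresponding subsequence, so the convergence is strong. ∎

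## Appendix C: Proof of Theorem 2

Put $\xi_i=\psi_\tau(z_i)$, $\delta=d/m+\ell B(\lambda)$, and
$$F(u)=\tau^2(z-v)-\tau^2(z)+\ell\|u\|^2+2\ell\langle x_0,u\rangle,$$
$$Q(u)=\frac1m\sum_i(\kappa v_i^2-\xi_iv_i)+\ell\|u\|^2+2\ell\langle x_0,u\rangle .$$
Then $\hat u=\hat x_\lambda-x_0$ minimizes $F$, and $\tilde u=\tilde x_\lambda-x_0$ minimizes $Q$. Also $\delta/\ell\asymp V(\lambda)+B(\lambda)$.

**Lemma 5.** *Let $\lambda$ be admissible and $\ell$ bounded. Let $u$ be a random sequence with $T+\ell\|u\|^2=o_P(1)$, and with $F(u)\le\min\{0,F(\tilde u)\}$ with probability tending to one. Then*
$$T+\ell\|u\|^2=O_P(\delta),\qquad\ell\|u-\tilde u\|^2=o_P(\delta).$$

*Proof.* We use $d$ cells and $f=\rho_\tau$.

*Step 1: the rate.* Let $n=T+\ell\|u\|^2$. By (15) and (9),
$$0\ge F(u)\ge cn-O_P\big(\sqrt{\delta(n+\delta)}\big)-o_P(n+\delta).$$
Hence $n=O_P(\delta)$, and $\sum_I\theta_I^2=O_P(d\delta)$.

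*Step 2: the quadratic approximation.* Consider any $v$ and any family of cells with $\sum[v]_I^2=O_P(d\delta)$. By Hölder's inequality,
$$\frac1m\sum G_I[v]_I^{3/2}\le\frac1m\Big(\sum G_I^4\Big)^{1/4}\Big(\sum[v]_I^2\Big)^{3/4}=O_P\big(\sqrt{d/m}\;\delta^{3/4}\big)=o_P(\delta).$$
Lemma 3 and (12), summed over this family, give
$$\frac1m\Big|\sum\big(\rho_\tau(z_i-v_i)-\rho_\tau(z_i)-\kappa v_i^2+\xi_iv_i\big)\Big|\le o_P(\delta)+\frac Cm\sum v_i^4. \tag{20}$$

Write $\tilde u=u^\circ+u^b$, where $u^\circ$ minimizes $Q$ without its last term and $u^b$ minimizes $Q$ with $\xi=0$. Compare each with zero, using Lemma 3 and Lemma 1(c) for $u^\circ$, and (10) for $u^b$. This gives
$$\|v^\circ\|_m^2+\ell\|u^\circ\|^2=O_P(d/m),\qquad\|v^b\|_m^2+\ell\|u^b\|^2\le C\ell B(\lambda). \tag{21}$$
By Lemma 1(c) and (3), $\sum_I[\tilde v]_I^2=O_P(d\delta)$ and $\sup|v^b|^2\le Cd\ell B(\lambda)\to0$.

On the grid, $v^\circ=\mathbf H\xi/(2\kappa)$, where $\mathbf H=AA^*(AA^*+\lambda/\kappa)^{-1}$. This matrix is circulant, with $0\preceq\mathbf H\preceq\mathbf I$ and $\operatorname{tr}\mathbf H\le Cd$. Each row therefore has squared Euclidean norm at most $Cd/m$. The $\xi_i$ are independent, centered and bounded, so $\mathbb E(v_i^\circ)^4\le C(d/m)^2$. Hence $m^{-1}\sum\tilde v_i^4=o_P(\delta)$. Lemma 4(b) and (20) now give
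$$F(u)\le F(\tilde u)=Q(\tilde u)+o_P(\delta). \tag{22}$$

By passing to subsequences, it remains to consider the cases $d^2/m\to0$ and $d^2/m\ge c$.

*Step 3: the case $d^2/m\to0$.* Here $d\delta\to0$ by (3). Step 1 and Lemma 1(b) give $\sum_I[v]_I^2=O_P(d\delta)=o_P(1)$. In particular $m^{-1}\sum v_i^4=o_P(\delta)$. So $F(u)=Q(u)+o_P(\delta)$ by Lemma 4(b) and (20). By (22),
$$\ell\|u-\tilde u\|^2\le Q(u)-Q(\tilde u)=o_P(\delta).$$

*Step 4: the case $d^2/m\ge c$.* Here $\ell B(\lambda)=o(d/m)$ by (3), so $\delta\sim d/m$. By (9), (10) and (21), the term $\ell\langle x_0,\cdot\rangle$ is $o_P(\delta)$ at each of $u$, $\tilde u$ and $u^\circ$.

Call a cell bad if $\theta_I>\delta^{1/4}$, where $\theta_I$ refers to $u$. By Step 1, with probability tending to one there are at most $d\delta^{1/4}$ bad cells. For any nonnegative numbers $a_I$ with $\sum a_I^2=O_P(d\delta)$,
$$\frac1m\sum_{I\text{ bad}}G_Ia_I\le\frac1m(d\delta^{1/4})^{1/4}\Big(\sum G_I^4\Big)^{1/4}\Big(\sum a_I^2\Big)^{1/2}=o_P(\delta). \tag{23}$$
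Let $S$ be the set of indices in bad cells, and put
$$Q_S(u')=\frac1m\sum_{i\notin S}(\kappa v_i'^2-\xi_iv_i')+\ell\|u'\|^2,\qquad v'=Ku'/\sigma .$$
We bound $F(u)$ from below through Lemma 4(b). On the good cells, $[v]_I\le C\theta_I\le C\delta^{1/4}$, so (20) applies with error $o_P(\delta)$. On the bad cells we use $L\ge0$, Lemma 3, and (23) with $a_I=\theta_I$. Together these give $F(u)\ge Q_S(u)-o_P(\delta)$.

Next, Lemma 3 and (23) with $a_I=[\tilde v]_I$ give $Q_S(\tilde u)\le Q(\tilde u)+o_P(\delta)$. Also $Q(\tilde u)\le Q(u^\circ)=\min Q_\emptyset+o_P(\delta)$. With (22), we obtain
$$\max\{Q_S(u),Q_S(\tilde u)\}\le\min Q_\emptyset+o_P(\delta). \tag{24}$$

We have $\min Q_S=-\xi^\top\mathbf H_S\xi/(4\kappa m)$, where $\mathbf H_S$ is defined like $\mathbf H$ after setting the rows of $A$ in $S$ to zero. Cauchy interlacing gives $\operatorname{tr}\mathbf H_S\le\operatorname{tr}\mathbf H$. Hence $\|\mathbf H_S\|\le1$ and $\|\mathbf H_S\|_F^2\le Cd$.

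For independent, centered, bounded $\xi_i$ and a fixed matrix $M$, the Hanson–Wright inequality [15] states that
$$P\big(|\xi^\top M\xi-\mathbb E\xi^\top M\xi|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
For $M=\mathbf H_S$ with $S$ fixed and $t=\varepsilon d$, the bound is $2e^{-c_\varepsilon d}$. There are only $e^{o(d)}$ families of at most $d\delta^{1/4}$ cells. A union bound, together with $\operatorname{tr}\mathbf H_S\le\operatorname{tr}\mathbf H$, gives $\min Q_S\ge\min Q_\emptyset-o_P(\delta)$ for our random $S$.

By (24), both $u$ and $\tilde u$ minimize $Q_S$ up to $o_P(\delta)$. If $u_S$ is the exact minimizer, then $Q_S(u')-Q_S(u_S)\ge\ell\|u'-u_S\|^2$ for all $u'$. The lemma follows. ∎

To prove Theorem 2, pass to a subsequence on which $\ell$ converges. If the limit is positive, Theorem 1 gives $\|\hat u\|=o_P(1)$. If it is zero, comparison with $x_0$ gives $\ell\|\hat u\|^2=O_P(1)$. In both cases $\ell\langle x_0,\hat u\rangle=o_P(1)$. Then $F(\hat u)\le0$ and Lemma 4(a) give $T+\ell\|\hat u\|^2=o_P(1)$, so Lemma 5 applies. ∎

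## Appendix D: Proof of Theorem 3

*Part 1.* If $\sigma\gg\sigma_c$, then $\lambda_{\rm T}$ is admissible and $\lambda_{\rm T}/\sigma^2\to0$. Apply Theorem 2.

*Part 2, upper bound.* Fix $\ell>0$ and let $\lambda=\ell\sigma^2$, which is admissible. Put
$$W(\ell)=\frac{C_\beta}{\mathrm{eff}}\Big(\frac\kappa\ell\Big)^{1+\frac1{2\beta}}\frac{\sigma^{-1/\beta}}m .$$
Then $W(\ell)\to0$, $B(\lambda)=O(\sigma^{2\mu/\beta})=o(W(\ell))$, and $\delta\asymp W(\ell)$.

The quadratic form $\|u^\circ\|^2$ in $\xi$ has mean $V(\lambda/\kappa)/\mathrm{eff}\sim W(\ell)$ by (2). Its matrix is positive semidefinite, with norm $O(\sigma^2/(m\lambda))=O(W(\ell)/d)$. Its variance is therefore $O(W(\ell)^2/d)$. With (21), this gives
$$\|\tilde u\|^2=(1+o_P(1))\,W(\ell). \tag{25}$$
For $\ell<\ell_*$, Theorem 2 shows that $\mathcal E\le(1+o_P(1))W(\ell)$. Let $\ell\uparrow\ell_*$.

*Part 2, lower bound.* Suppose that $x$ and $x'$ minimize (4) over the same set, with parameters $\lambda<\lambda'$. The two optimality inequalities imply
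$$\|x\|\ge\|x'\|,\qquad\tau(y-Ax)\le\tau(y-Ax'). \tag{26}$$
Fix $\ell>\ell_*$. In the rest of this part, $F,d,\delta$ and $\tilde u$ refer to $\lambda_+=\ell\sigma^2$. By Theorem 1 and (26), with probability tending to one, all minimizers with $\lambda\ge\lambda_+$ are at distance at least $c$ from $x_0$.

Let $u_+$ minimize $F$ on the ball $\|u\|^2\le2W(\ell)$. By (25), this ball contains $\tilde u$ with probability tending to one. Since $F(u_+)\le0$, Lemma 4(a) gives $T(u_+)=o_P(1)$. Lemma 5, (25) and (9) then give
$$\|u_+\|^2=(1+o_P(1))\,W(\ell),\qquad\langle x_0,u_+\rangle=o_P(\delta).$$

Now let $u=\hat x_\lambda-x_0$ for any random $\lambda<\lambda_+$. We need only consider the case where $u$ lies in the ball. By (26) and $F(u_+)\le0$,
$$\tau^2(z-v)-\tau^2(z)\le-2\ell\langle x_0,u_+\rangle=o_P(\delta).$$
Lemma 4(a) gives $T(u)=o_P(1)$, and (15) improves this to $T(u)=O_P(\delta)$. Hence $\langle x_0,u\rangle=o_P(\delta)$ by (9). The inequality $\|x_0+u\|\ge\|x_0+u_+\|$ from (26) now becomes
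$$\|u\|^2\ge\|u_+\|^2-o_P(\delta).$$
Thus $\mathcal E\ge(1-o_P(1))W(\ell)$. Let $\ell\downarrow\ell_*$.

*Part 3.* It suffices to show that $P(\mathcal E<\varepsilon_m^2)\to0$ for every sequence $\varepsilon_m\to0$. We may assume that $\sigma m^\beta$ converges. Let $x_1=x_0+u_1$, with $u_1$ from (16), and let $h=\sigma A^+z$. Then $Ah=\sigma z$ and $\|h\|\le C\sigma m^\beta\|z\|_m$.

Suppose that $\sigma m^\beta\to0$. For large $m$, the residual of $x_1+h$ has fewer than $bm$ nonzero entries, so its $\tau$ scale is zero. Hence $\|\hat x_\lambda\|\le\|x_1+h\|=\|x_1\|+o_P(1)$ simultaneously for all $\lambda$. Since $\|x_1\|<\|x_0\|$, the claim follows.

Suppose that the limit of $\sigma m^\beta$ is positive, and write $\ell=\lambda/\sigma^2$. By (5) and the law of large numbers, $\tau^2(z-Au_1/\sigma)\le\varphi(\eta_1)+o_P(1)$. So
$$\|\hat x_\lambda\|^2\le\|x_1\|^2+\frac{\varphi(\eta_1)+o_P(1)}{\ell}.$$
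This proves the claim for all $\ell\ge\ell_1$, where $\ell_1$ is a large constant.

For $\ell\le\ell_1$, choose $D\to\infty$ with $D=o(m)$ and $(m/D)^\beta\varepsilon_m\to0$. Then $U_D\to0$ on the ball $\|u\|\le\varepsilon_m$. Lemma 4(a) gives $F\ge-o_P(1)$ on this ball, uniformly in $\ell\le\ell_1$.

On the other hand, $\langle x_0,h\rangle$ is centered with variance $O(1/m)$. For $0<t<1$, scale equivariance gives
$$F(th)=\big((1-t)^2-1\big)\tau^2(z)+\ell t^2\|h\|^2+2\ell t\langle x_0,h\rangle\le-\kappa t+C\ell_1t^2+o_P(1).$$
For a small fixed $t$, this is below a negative constant. With probability tending to one, the ball therefore contains no minimizer. ∎

## Appendix E: Proof of Theorem 4

Now $u=\check x_\lambda-x_0$, $v=Ku/s_0$, and $\nu=\sigma/s_0\le\sqrt\ell$. If $\ell_0$ is small, the residual $r$ at $x_0$ satisfies
$$\frac1m\sum_i\rho_1(r_i/s_0)\le\epsilon+C\nu^2\|z\|_m^2\le b$$
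with probability tending to one. The scale used at $x_0$ is then $s_0$. For every $r$, monotonicity gives $\tau_0^2(r)\ge s_0^2m^{-1}\sum\rho_2(r_i/s_0)$. Since $0\le\rho_2\le1$, comparison with $x_0$ yields
$$\frac1m\sum_i\big(\rho_2(\nu z_i-v_i)-\rho_2(\nu z_i)\big)+\ell\|u\|^2+2\ell\langle x_0,u\rangle\le2\epsilon .$$

The condition $2\rho_2\ge t\psi_2$ makes $\rho_2(t)/t^2$ nonincreasing for $t>0$, so $\rho_2''(0)>0$. For $f=\rho_2$ and small $\nu$, we therefore have $L''\ge\rho_2''(0)/2$ on a fixed neighborhood of zero. As $L$ increases with $|a|$, it follows that $L(a)\ge c\min(a^2,1)$ uniformly in small $\nu$. With $n=T+\ell\|u\|^2$, inequality (14) with $D=d$ gives
$$cn\le C\nu\Gamma\sqrt n+2\ell|\langle x_0,u\rangle|+2\epsilon. \tag{27}$$

First use $\ell|\langle x_0,u\rangle|\le\|x_0\|\sqrt{\ell n}$. It gives $n\le C(\Gamma^2+\ell\|x_0\|^2+\epsilon)$. For small $\ell_0$, this is at most $1/5$ with probability tending to one. We may then use (9):
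$$\ell|\langle x_0,u\rangle|\le C\sqrt{\ell B(\lambda)\,n}+C\sqrt{\ell\sup\omega}\;n .$$
The definition of $B$ gives $\sup\omega\le C\|x_0\|_{H^{1/2}}^2$. For small $\ell_0$, the last term is absorbed by the left side of (27). Thus
$$n=O_P\big(\nu^2d/m+\ell B(\lambda)+\epsilon\big).$$
Divide by the fixed number $\ell$, and note that $\nu^2d/(\ell m)=\sigma^2d/(\lambda m)\asymp V(\lambda)$. ∎
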